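\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\msgn}{msgn}
\DeclareMathOperator{\tr}{tr}

\title{Newton--Muon from a Single Eigendecomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton--Muon optimizer of Du and Su rests on the following theorem. In a
quadratic model with gradient $G$, output curvature $H$, and input matrix $Z$,
the Newton step is proportional to $\msgn(G(ZZ^\top)^{-1})$ whenever the
displacement from the optimum is isotropic. Du and Su deduce it from a formula
for arbitrary displacements. In this paper, we prove both results by writing
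down a singular value decomposition of the matrix inside $\msgn$ and reading
off its sign from the definition. For the theorem, the decomposition comes
directly from an eigenbasis of $H$. For the general formula, splitting $H$
into two equal factors removes it from the problem. Each proof takes a few
lines and one eigendecomposition, and the second covers every shape, every
rank, and every factorization of the displacement second moment at once. The
same splitting gives a sharp error bound when isotropy fails.
\end{abstract}

\section{Introduction}

Orthogonalized gradient methods, led by Muon \citep{jordan2024muon}, are now
widely used to train language models. For a weight matrix
$W\in\R^{m\times n}$ with gradient $G$, Muon steps along $-\msgn(G)$, up to
momentum. Here $\msgn(X)\coloneqq UV^\top$ for any compact singular value
decomposition (SVD) of $X$, that is, any factorization
\begin{equation}\label{eq:svd}
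X=USV^\top,\qquad U^\top U=V^\top V=I,\qquad
S\text{ diagonal with positive diagonal entries}.
\end{equation}
For $X=0$ the factors are empty and $\msgn(X)=0$. Multiplying $X$ by a
positive scalar does not change $\msgn(X)$.

To explain this update, \citet{du2026newton} model the change in loss under
$W\mapsto W-Q$ by the \textit{triplet quadratic surrogate}
\begin{equation}\label{eq:triplet}
J(Q)\coloneqq-\tr(QG^\top)+\frac{1}{2N}\tr\big(HQZZ^\top Q^\top\big),
\end{equation}
in which the columns of $Z\in\R^{n\times N}$ are the layer inputs and
$H\in\R^{m\times m}$ is an unknown curvature matrix. Let
$D\coloneqq W-W^\star$ be the displacement from an optimum $W^\star$, and let
$\Sigma_W\coloneqq DD^\top$. Under Assumption~\ref{assump} below, their main
theorem states that the minimizer $Q^\star$ of $J$ satisfies
\begin{equation}\label{eq:main}
Q^\star\propto\msgn\big(G(ZZ^\top)^{-1}\big)
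\qquad\text{if }\Sigma_W\propto I_m.
\end{equation}
They obtain it as a special case of the formula
\begin{equation}\label{eq:root}
Q^\star=\Sigma_W^{1/2}\msgn\big(\Sigma_W^{1/2}G(ZZ^\top)^{-1}\big).
\end{equation}

Their proof of \eqref{eq:root} works in the singular bases of $D$, which bear
no relation to $H$. It therefore produces a dense middle factor that must be
shown to be positive definite and then diagonalized in turn. We avoid this by
choosing a basis adapted to $H$ from the start. In \eqref{eq:main}, the
argument of $\msgn$ is a positive multiple of $HD$. If $DD^\top=I_m$ and
$H=U\Lambda U^\top$ is an eigendecomposition, then
\[
HD=U\,\Lambda\,(D^\top U)^\top
\]
already has the form \eqref{eq:svd}, so its sign is $UU^\top D=D$. Completing
the square shows that $D=Q^\star$, and up to scaling this is the whole proof
of \eqref{eq:main}. For \eqref{eq:root}, we write $H=C^\top C$ and apply one
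copy of $C$ to each of $\Sigma_W^{1/2}$ and $D$. The resulting matrices share
their left singular vectors and nonzero singular values, and the required SVD
can again be written down at once.

\subsection{Structure of the Paper}

Section~\ref{sec:derivation} contains the complete proofs of \eqref{eq:root}
and \eqref{eq:main}. Section~\ref{sec:inexact}, on which these proofs do not
depend, bounds the error caused by an inexact proxy for $\Sigma_W$.
Section~\ref{sec:discussion} compares our arguments with the existing ones.

\subsection{Related Work}

\paragraph{Newton--Muon.}
All statements in Section~\ref{sec:derivation} are due to
\citet{du2026newton}; our contribution there is the proofs. In the April 2026
version of their paper, \eqref{eq:main} is Theorem~1, \eqref{eq:root} is
Proposition~1, and the extension to arbitrary factors of $\Sigma_W$ is
Proposition~3. The December 2026 revision states the main result as Theorem~2,
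with an explicit proportionality constant, and keeps the same method of proof.
We prove it with that constant.

\paragraph{Orthogonalization on quadratics.}
\citet{ma2024swan} study the whitened gradient $(GG^\top)^{-1/2}G$ and its
insensitivity to the conditioning of a quadratic. The work closest to
\eqref{eq:main} is that of \citet{shulgin2026quadratic}. For a quadratic with
gradient $HD$ of full row rank, they show that one orthogonalized step with
exact line search reaches the optimum if and only if $DD^\top\propto I_m$.
They also record the formula
\begin{equation}\label{eq:whiten}
\msgn(HD)=(H\Sigma_WH)^{-1/2}HD,
\end{equation}
with a pseudoinverse in the singular case, which gives the shortest earlier
route to \eqref{eq:main} that we know. Relatedly, \citet{li2018psgd} and
\citet{artemev2026symmetries} recover curvature from the second moments of
gradients and displacements by means of matrix square roots.

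\paragraph{Procrustes problems.}
Our tools are classical. Matrices with $AA^\top=BB^\top$ have SVDs with a
common left factor \citep[see][Section~7.3]{horn2013matrix}, and the polar
factor of $A^\top B$ is the solution of the orthogonal Procrustes problem of
aligning $A$ with $B$ \citep{schonemann1966}. Our observation is that
\eqref{eq:root} is the exactly solvable case of this problem in a different
basis. Section~\ref{sec:inexact} uses the usual Procrustes expansion, which
also underlies the Bures--Wasserstein distance \citep{bhatia2019bures}. We
prove what we need from these sources.

\section{A Short Derivation of Newton--Muon}
\label{sec:derivation}

We first find the minimizer of the surrogate, then express it without $H$ for
a general displacement, and finally treat the isotropic case.
Sections~\ref{subsec:general} and~\ref{subsec:isotropic} can be read
independently of each other.

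\subsection{Minimizer of the Triplet Surrogate}

We work under the hypothesis of \citet{du2026newton}.

\begin{assumption}\label{assump}
The matrices $H$ and $ZZ^\top$ are symmetric positive definite, and
$G=HDZZ^\top/N$.
\end{assumption}

Fix an invertible $C$ with $H=C^\top C$, such as the Cholesky factor.
Substituting for $G$ in \eqref{eq:triplet} and completing the square gives
\[
J(Q)=\frac{1}{2N}\Big(\|C(Q-D)Z\|_F^2-\|CDZ\|_F^2\Big),
\]
where $\|\cdot\|_F$ is the Frobenius norm. Since $C$ is invertible and $Z$ has
full row rank, the first norm vanishes only at $Q=D$. The minimizer is
therefore unique, and
\begin{equation}\label{eq:basic}
Q^\star=D,\qquad G(ZZ^\top)^{-1}=HD/N.
\end{equation}

\subsection{Elimination of the Curvature Matrix}
\label{subsec:general}

The next result places no restriction on the shape or rank of $D$. The choice
$M=\Sigma_W^{1/2}$ gives \eqref{eq:root}.

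\begin{proposition}\label{prop:general}
Under Assumption~\ref{assump}, every $M\in\R^{m\times p}$ with
$MM^\top=\Sigma_W$ satisfies
\[
Q^\star=M\msgn\big(M^\top G(ZZ^\top)^{-1}\big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Put $A\coloneqq CM$ and $B\coloneqq CD$. By \eqref{eq:basic}, multiplying the
claim by the invertible matrix $C$ turns it into $B=A\msgn(A^\top B)$.

Diagonalize $AA^\top=BB^\top=PS^2P^\top$, keeping only the positive
eigenvalues. Thus $S$ is positive diagonal, and the columns of $P$ are an
orthonormal basis for the common column space of $A$ and $B$. The matrices
$U\coloneqq A^\top PS^{-1}$ and $V\coloneqq B^\top PS^{-1}$ satisfy
\[
U^\top U=V^\top V=I,\qquad
A=PP^\top A=PSU^\top,\qquad
B=PP^\top B=PSV^\top.
\]
Hence $A^\top B=US^2V^\top$ is a compact SVD, and
$A\msgn(A^\top B)=PSU^\top UV^\top=B$.
\end{proof}

\subsection{Newton--Muon}
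\label{subsec:isotropic}

The main theorem is the case $M=\sqrt{\lambda}\,I_m$ of
Proposition~\ref{prop:general}. A direct proof is shorter still.

\begin{theorem}\label{thm:main}
If Assumption~\ref{assump} holds and $\Sigma_W=\lambda I_m$ with $\lambda>0$,
then
\[
Q^\star=\sqrt{\lambda}\,\msgn\big(G(ZZ^\top)^{-1}\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $H=U\Lambda U^\top$ with $U$ orthogonal and $\Lambda$ positive diagonal,
and put $V\coloneqq D^\top U/\sqrt{\lambda}$. Then $V^\top V=I_m$, so
$HD=U(\sqrt{\lambda}\,\Lambda)V^\top$ is a compact SVD. Thus
$\msgn(HD)=UV^\top=D/\sqrt{\lambda}$, which is the claim by \eqref{eq:basic}.
\end{proof}

For $\lambda=0$ the identity also holds, since both sides vanish. The
connection with standard Muon follows from the scale invariance of $\msgn$.

\begin{corollary}[Muon]\label{cor:muon}
If, in addition, $ZZ^\top$ is a multiple of $I_n$, then
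$Q^\star=\sqrt{\lambda}\,\msgn(G)$.
\end{corollary}

\section{One-Step Analysis under an Inexact Proxy}
\label{sec:inexact}

The hypothesis of Theorem~\ref{thm:main} cannot hold when $m>n$, and
\citet{du2026newton} regard $\lambda I_m$ as a proxy to be substituted for
$\Sigma_W$ in \eqref{eq:root}. The change of basis used above also measures
the cost of such a substitution, for all $m$ and $n$.

\begin{proposition}\label{prop:inexact}
Under Assumption~\ref{assump}, let $M\in\R^{m\times m}$ be arbitrary and set
$Q_M\coloneqq M\msgn\big(M^\top G(ZZ^\top)^{-1}\big)$. Then
\[
\|C(Q_M-Q^\star)\|_F\le\|C(M-\Sigma_W^{1/2})\|_F.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:inexact}]
Put $A\coloneqq CM$, $B\coloneqq CD$, $B_0\coloneqq C\Sigma_W^{1/2}$, and
$O\coloneqq\msgn(A^\top B)$. By \eqref{eq:basic}, we must show that
$\|AO-B\|_F\le\|A-B_0\|_F$. Since $BB^\top=B_0B_0^\top$, we have
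$\|B\|_F=\|B_0\|_F$, and $A^\top B$ and $A^\top B_0$ have the same nonzero
singular values. Their sum equals $\tr(O^\top A^\top B)$ by \eqref{eq:svd}.
It is at least $\tr(A^\top B_0)$, because the trace of a square matrix is at
most the sum of its singular values. Finally, $\|AO\|_F\le\|A\|_F$, because
$OO^\top$ is an orthogonal projection. Therefore
\begin{align*}
\|AO-B\|_F^2
&=\|AO\|_F^2-2\tr(O^\top A^\top B)+\|B\|_F^2\\
&\le\|A\|_F^2-2\tr(A^\top B_0)+\|B_0\|_F^2=\|A-B_0\|_F^2.\qedhere
\end{align*}
\end{proof}

For $M=\sqrt{\lambda}\,I_m$, the matrix $Q_M$ is the Newton--Muon step. In the
norm weighted by $H$, its distance from the Newton step is thus at most the
distance of $\Sigma_W^{1/2}$ from $\sqrt{\lambda}\,I_m$. The bound is sharp:
if $m=n$ and $H$, $D$, $M$ are positive diagonal, then $Q_M=M$ and
$Q^\star=\Sigma_W^{1/2}$, so equality holds. For a scalar proxy and $D$ of
full row rank, \citet{shulgin2026quadratic} give a related bound, under exact
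line search, in terms of the condition number of $D$.

\section{Discussion}
\label{sec:discussion}

The proof of \citet{du2026newton} takes a compact SVD $D=U_DS_DV_D^\top$,
computes $\Sigma_W^{1/2}$ from it, shows that $S_D(U_D^\top HU_D)S_D$ is
positive definite, and diagonalizes this matrix to find the sign. It then
identifies $Q^\star$ through the vectorized Kronecker Hessian. General factors
$M$ require a separate proof, with a third decomposition and an equivariance
property of $\msgn$. Here, completing the square replaces the vectorization,
and one eigendecomposition gives all factors $M$ together. The proof also
shows why the curvature disappears: the hypothesis $MM^\top=DD^\top$ survives
multiplication of $M$ and $D$ by $C$, so the statement for a general $H$ is
the statement for $H=I_m$ in another basis.

For Theorem~\ref{thm:main} alone, the route through \eqref{eq:whiten} is also
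short, and our saving lies in what must be established beforehand. That route
first derives $\msgn(X)=(XX^\top)^{-1/2}X$ from the SVD and then uses the
uniqueness of positive definite square roots to evaluate
$(\lambda H^2)^{-1/2}$. Our proof needs neither step, since it checks the
definition \eqref{eq:svd} directly.

These results concern the surrogate model only, and say nothing about how well
Assumption~\ref{assump} describes a neural network. Moreover, the norm in
Proposition~\ref{prop:inexact} omits the factor $Z$, so passing from it to a
bound on $J(Q_M)-J(Q^\star)$ brings in the largest eigenvalue of $ZZ^\top/N$.

\end{document}
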